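# Random design regression with heavy-tailed long memory predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with Gaussian long memory predictors, the memory of the predictors does not enter the leading terms of the Mean Integrated Squared Error (MISE). We show that this can fail for linear predictors with polynomial tails, even if their variance is finite. First, we find the exact asymptotics of the probability that an interval receives a given number of design points. Second, we compute a new term in the MISE of the Nadaraya–Watson estimator, and the sharp moment condition under which it is negligible. Third, we show that the minimax rate is $n^{-2s/(2s+1)}+n^{-\alpha}+n^{-\kappa}$. Here $s$ is the smoothness, $\alpha$ is the memory parameter of the errors, and $\kappa$ is an explicit function of the memory and the two tail indices of the predictors. Passing to the shape function removes the second term but not the third. Finally, we give a data-driven bandwidth which can beat the MISE-optimal one by a power of $n$.

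## 1 Introduction

We wish to estimate the function $m$ on $I=[0,1]$ from the observations
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The errors are independent of the predictors, and their covariances decay like $k^{-\alpha}$. The predictors form a long range dependent (LRD) linear process,
$$X_i=\sum_{k\ge0}a_k\zeta_{i-k},\qquad a_k\sim Ak^{-\beta},\quad \tfrac12<\beta<1. \tag{1}$$
For Gaussian innovations $\zeta_i$, Kulik and Lorek [9] found that the leading terms in the MISE of the Nadaraya–Watson estimator have orders $(nh)^{-1}$, $h^4$ and $n^{-\alpha}$. They stressed that the memory of the predictors is absent. Limit theorems for this estimator do not need Gaussian predictors, see [13]. It is therefore natural to ask whether the MISE formula needs them, and whether the memory of linear predictors can slow down every estimator.

It can. Suppose that the right and left tails of $\zeta_i$ have indices $\nu\le\mu$. One innovation of size $Mn^\beta$, occurring about $n$ steps before the sample begins, lifts all $n$ predictors by about $M$. This has probability of order $n^{1-\nu\beta}M^{-\nu}$. A lifted predictor falls into a window of length $h$ with probability of order $hM^{-\mu-1}$, so the window is nearly empty once $M^{\mu+1}\approx nh$. This suggests the exponents
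$$\theta=\frac{\nu}{\mu+1},\qquad \kappa=\nu\beta-1+\theta. \tag{2}$$
In Section 2.2 we show that the window receives exactly $k$ points with probability asymptotic to an explicit multiple of $n^{-\kappa}h^{-\theta}$. The single large innovation is a familiar mechanism for heavy-tailed moving averages, see [4], [14]. Here it has to compete with the later innovations, and so both tails enter. For Gaussian LRD processes the related probability of keeping one sign decays faster than any power, see [5], [7].

Next, we show that MISE contains a fourth term, of order $n^{-\kappa}h^{-\theta}$. If the innovations have $q$ moments, the three-term formula is guaranteed exactly when $q\beta\ge9/5$.

We then show that no estimator avoids the term $n^{-\kappa}$. For i.i.d. predictors the limit theory is in [3], and the minimax theory is in [6], [18], [10]. There, LRD errors add $n^{-\alpha}$ to the risk for $m$ and nothing to the risk for its shape. We obtain matching upper and lower bounds for both problems with the predictors (1).

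The closest result we know is due to Caron Parte, Dedecker and Michel [2, Corollaries 3.2 and 3.5]. For a stationary design with dependence coefficients $O(k^{-a})$, $a<1$, they bound the risk in the empirical norm by $O(n^{-2s/(2s+1)}+n^{-a})$, with a slower first term if the errors are LRD. These are upper bounds, so they do not show that a design term is really present. To our knowledge, neither a lower bound of this kind for linear predictors nor the exponent $\kappa$ has appeared before.

Section 2 states the results, including their consequences for bandwidth choice. Section 3 gives examples, and Section 4 contains the proofs.

## 2 Results

### 2.1 Assumptions and estimators

We use two assumptions on the predictors.

- **(X1)** (1) holds with $A>0$ and $1=a_0>a_1>a_2>\cdots$. The $\zeta_i$ are i.i.d. and centered, and $E|\zeta_1|^q<\infty$ for some $q>1/\beta$. They have a positive density $p$ with a bounded, uniformly continuous derivative.
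- **(X2)** (X1) holds, $|p'|\le Cp$, and for some $c_\pm>0$ and $1/\beta<\nu\le\mu<\infty$,
$$p(x)\sim c_+x^{-\nu-1},\qquad p(-x)\sim c_-x^{-\mu-1},\qquad x\to\infty .$$

If the left tail is the heavier one, reflect the predictors. The variance may be infinite. When it is finite, the covariances of $X_i$ decay like $k^{-\alpha_X}$, where $\alpha_X=2\beta-1$. We write $f$ for the density of $X_1$. Note that $0<\theta<1$ and $\theta<\kappa$.

The errors are independent of the innovations and satisfy one of the following.

- **(E1)** They are stationary, with mean 0, variance 1 and covariances $\gamma(k)\sim c_\gamma k^{-\alpha}$, where $0<\alpha<1$ and $c_\gamma>0$. We put $C_1^2=2c_\gamma/((1-\alpha)(2-\alpha))$.
- **(E2)** (E1) holds, the errors are Gaussian, $\sum_k|\gamma(k+1)-\gamma(k)|<\infty$, and their spectral density is at least $c|u|^{\alpha-1}$ on $[-\pi,\pi]$.

Independent standard normal errors are allowed in both cases. All terms containing $\alpha$ are then to be deleted.

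Let $N_n(J)=\#\{1\le i\le n:X_i\in J\}$ and $J_x=[x-h/2,x+h/2]$. We use the Nadaraya–Watson estimator with the uniform kernel,
$$\hat m_h(x)=\frac1{N_n(J_x)}\sum_{i=1}^nY_i\,1\{X_i\in J_x\},\qquad 0/0:=0 .$$
With $\|\cdot\|$ the norm of $L^2(I)$, put $\mathrm{MISE}(h)=E\|\hat m_h-m\|^2$. The *shape function* is $m^*=m-\int_0^1m$. Unlike in [9], we center with Lebesgue measure on $I$, so that the target does not involve $f$.

### 2.2 Number of design points in an interval

Let $S=\sum_{k\ge0}a_k^\mu$ and
$$D=\frac{A^\nu}{(\mu+1)S^\theta}\Big(\frac{c_+}{c_-^{\theta}}+1\{\nu=\mu\}\frac{c_-}{c_+^{\theta}}\Big)\int_0^\infty\Big(\int_t^{t+1}u^{\beta(\mu+1)}du\Big)^{-\theta}dt .$$
Both are finite because $\mu\beta\ge\nu\beta>1$.

**Proposition 2.1.** *Assume (X2). Let $J=J_n\subset[-1,2]$ be intervals of length $h=h_n$, where $nh/\log n\to\infty$. For every fixed $k\ge0$,*
$$P(N_n(J)=k)\sim D\,\frac{\Gamma(k+\theta)}{k!}\,n^{-\kappa}h^{-\theta}. \tag{3}$$
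*Given $N_n(J)=k$, the unordered points in $J$, rescaled to $[0,1]$, converge in law to $k$ independent uniform points. Moreover, for every $r>0$,*
$$E(1+N_n(I))^{-r}\asymp n^{-r}+n^{-\kappa}. \tag{4}$$

**Remark 2.2.** For i.i.d. predictors with the same density $f$, the probability in (3) is exponentially small in $nh$. Thus (3) is an effect of dependence, not of the marginal law.

### 2.3 Mean square error

Let $m\in C^2[-1,2]$ and $B=(m''+2m'f'/f)/24$, and assume $\|B\|>0$. The classical terms are
$$\mathrm{AMISE}(h)=\frac1{nh}\int_0^1\frac{dx}{f(x)}+h^4\|B\|^2+C_1^2n^{-\alpha}.$$

**Proposition 2.3.** *Assume (E1), $h\to0$ and $nh/\log n\to\infty$.*

*(a) Under (X1), $\mathrm{MISE}(h)=(1+o(1))\mathrm{AMISE}(h)+o(n^{1-q\beta})$.*

*(b) Under (X2), with $\psi=\Gamma'/\Gamma$,*
$$\mathrm{MISE}(h)\sim\mathrm{AMISE}(h)+D\,\Gamma(\theta)\big\{\|m\|^2+\psi(1)-\psi(1-\theta)\big\}\,n^{-\kappa}h^{-\theta}. \tag{5}$$

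**Remark 2.4.** We always have $\mathrm{AMISE}(h)\ge cn^{-4/5}$. Hence the classical formula holds whenever $q\beta\ge9/5$, and $18/5$ moments suffice for every $\beta$. The threshold is sharp. If $q\beta<9/5$, take $\nu$ slightly above $q$ and $\mu$ large. Then $\kappa<4/5$, and for $\alpha\ge4/5$ the new term dominates at $h=n^{-1/5}$.

Only the part $\|m\|^2$ in (5) depends on the convention $0/0=0$. The positive part $\psi(1)-\psi(1-\theta)$ comes from windows that contain a few points.

### 2.4 Minimax risk

Fix $s>0$ and put $\rho=2s/(2s+1)$. Let $\mathcal H$ consist of the Borel functions on $\mathbb R$ whose restrictions to $I$ lie in a fixed closed ball, centered at zero, of the Hölder space of order $s$. Define
$$R_n=\inf_{\hat m}\sup_{m\in\mathcal H}E\|\hat m-m\|^2,\qquad R_n^*=\inf_{\hat m}\sup_{m\in\mathcal H}E\|\hat m-m^*\|^2 .$$

**Proposition 2.5.** *Under (X2) and (E2),*
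$$R_n\asymp n^{-\rho}+n^{-\alpha}+n^{-\kappa},\qquad R_n^*\asymp n^{-\rho}+n^{-\kappa}.$$
*These rates are attained by estimators that require knowledge of $s$ only.*

The lower bounds use functions that are smooth on all of $\mathbb R$, so the rates are the same over a global Hölder ball.

When the predictors carry the only memory in the model, we also find the constant. For a prior $\Pi$ on the Hölder ball, let $\mathcal R_k(\Pi)$ be the Bayes risk for $m$ based on $k$ observations, with i.i.d. uniform design on $I$ and standard normal errors.

**Proposition 2.6.** *Assume (X2), independent standard normal errors and $\kappa<\rho$. Then*
$$n^\kappa R_n\to D\,\sup_\Pi\sum_{k\ge0}\frac{\Gamma(k+\theta)}{k!}\,\mathcal R_k(\Pi)\in(0,\infty).$$

**Remark 2.7.** The constant is a mixture of finite-sample risks, because the risk is carried by rare designs. For the same reason the new term cannot be seen in limit theorems in distribution.

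For the loss $\|\cdot\|^{2a}$, $a\ge1$, the minimax rate for the shape under (X2) and (E2) is $n^{-a\rho}+n^{-\kappa}$; see Section 4.3. So however large $\nu$ is, the memory of the predictors determines the rate for all large $a$.

### 2.5 Empirical bandwidth choice

By (5), the smallest MISE over the deterministic bandwidths allowed in Proposition 2.3 has order
$$n^{-4/5}+n^{-\alpha}+n^{-4\kappa/(4+\theta)} .$$
This can be improved by adapting to the amount of data near $I$. Let $N'=N_n([-1,2])$, and put $\hat h=2^{-u/5}$, where $u$ is the integer with $2^u\le1+N'<2^{u+1}$.

**Proposition 2.8.** *Under (X2) and (E1), uniformly over bounded subsets of $C^2[-1,2]$,*
$$E\|\hat m_{\hat h}-m\|^2\le C\,(n^{-4/5}+n^{-\alpha}+n^{-\kappa}).$$

**Remark 2.9.** Suppose that $4\kappa/(4+\theta)<\min(4/5,\alpha)$. Then $h_{\rm opt}\asymp n^{-\kappa/(4+\theta)}$, and $\hat h$ beats $h_{\rm opt}$ by a power of $n$. Yet $\hat h/h_{\rm opt}\to0$ in probability. Closeness to $h_{\rm opt}$ is therefore not the right criterion for a bandwidth selector in this regime. We do not know whether cross-validation attains the rate of Proposition 2.8.

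## 3 Examples

**Example 3.1 (FARIMA predictors).** Let $a_k=\Gamma(k+d)/(\Gamma(d)k!)$ with $0<d<1/2$. The coefficients decrease strictly, and $\beta=1-d$. The table shows the exponent $e$ in the rate $n^{-e}$, for $s=2$ and independent errors.

| Innovations | $d$ | $\kappa$ | Deterministic $h$ | $\hat h$ and minimax |
|---|---|---|---|---|
| Symmetric stable, $\nu=\mu=1.5$ | 0.25 | 0.725 | 0.630 | 0.725 |
| Student, $\nu=\mu=2.2$ | 0.45 | 0.8975 | 0.766 | 0.8 |
| Skewed, $\nu=2.5$, $\mu=9$ | 0.45 | 0.625 | 0.588 | 0.625 |

The last two rows have finite variance. With Gaussian innovations, $h=n^{-1/5}$ gives $e=0.8$ for every $d$.

**Example 3.2 (Contaminated Gaussian innovations).** Take the coefficients $a_k=Ak^{-\beta}$, $k\ge1$, used in [9], with $0<A<1$. If $p$ satisfies (X2), so does the mixture of $p$, with any positive weight, and a centered normal density. An arbitrarily small contamination of the Gaussian model can thus change the minimax rate without changing the correlations of the predictors.

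**Example 3.3 (Errors).** Gaussian FARIMA$(0,d,0)$ errors with $0<d<1/2$ and unit variance satisfy (E2) with $\alpha=1-2d$. Indeed, their covariances decrease, and their spectral density is proportional to $|2\sin(u/2)|^{-2d}$.

## 4 Proofs

We condition on the past, as in [17], [13], and we separate off the largest innovation. The constants $c,C$ may change from line to line. Throughout, $J\subset[-1,2]$ is an interval of length $h$, and
$$N=N_n(J),\qquad \pi_n=n^{-\kappa}h^{-\theta}=n^{1-\nu\beta}(nh)^{-\theta}.$$

We need two martingale inequalities. Suppose that a martingale starts at zero, has increments bounded by $\ell$, and has conditional variances summing to at most $v$. By Freedman's inequality [8], it reaches the level $t$ with probability at most
$$(ev/(\ell t))^{t/\ell}. \tag{6}$$
Next, let $N$ count adapted events, and let $\Lambda$ be the sum of their conditional probabilities. Then $Ee^{\Lambda/2-N}\le1$, and hence
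$$P(N\le t,\ \Lambda\ge4\lambda)\le e^{t-2\lambda}. \tag{7}$$

Let $\mathcal F_i=\sigma(\zeta_j,\,j\le i)$ and $U_i=X_i-\zeta_i$. Given $\mathcal F_{i-1}$, the variable $X_i$ has the bounded density $p(\cdot-U_i)$. Put $q_0=\min(q,2)>1/\beta$. By the von Bahr–Esseen inequality [1], all subseries of (1) are bounded in $L^{q_0}$ by one constant. Define
$$T=1+\frac1n\sum_{i=1}^n|U_i|,\qquad w_j=(n+|j|)^{-\beta},\qquad Z=\sup_{j\le n}w_j|\zeta_j| .$$
Changing $\zeta_j$ by $y$ changes $T$ by at most $C_0w_j|y|$. Also, $\sum_{j\le n}w_j^r\asymp n^{1-r\beta}$ for $r>1/\beta$. Fix $K=q\beta+2$, or $K=\nu\beta+2$ under (X2). Terms of order $n^{-K}$ will always be negligible.

The first lemma is a bound of Fuk–Nagaev type, proved by Yurinskii's martingale method.

**Lemma 4.1.** *Under (X1) there is $b\ge1$ such that $P(T>b\max(1,Z))=O(n^{-K})$. If $nh/\log n\to\infty$, then for some $c_1>0$,*
$$P(Z>1)=o(n^{1-q\beta}),\qquad P(Z\le1,\ N<c_1nh)=O(n^{-K}). \tag{8}$$

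*Proof.* For $y\ge1$ let $T_y$ be $T$ computed from $\zeta_j'=\zeta_j1\{w_j|\zeta_j|\le y\}$. We have $E|T-T_y|\le Cy^{1-q_0}\sum_j w_j^{q_0}$, so $ET_y\le C$.

Reveal $\zeta_n,\zeta_{n-1},\dots$ one at a time. The Doob martingale of $T_y$ has increments bounded by $C_0w_j(|\zeta_j'|+E|\zeta_j'|)\le2C_0y$. Its conditional variances sum to at most $Cy^{2-q_0}n^{1-q_0\beta}$. By (6), for $L\ge1$,
$$P(T_y>C+2C_0Ly)\le(Cy^{-q_0}n^{1-q_0\beta})^L .$$
On $\{Z\le y\}$ we have $T=T_y$. Taking $L$ large and summing over $y=1,2,4,\dots$ proves the first claim.

The first bound in (8) is a union bound, since $x^qP(|\zeta_1|>x)\to0$. If $T\le b$, then $|U_i|\le2b$ for at least half of the indices, so $\sum_iP(X_i\in J\mid\mathcal F_{i-1})\ge cnh$. The second bound now follows from (7). ∎

Assume now (X2). For $j\le n$ and $y\ge1$, let $Q_{j,y}$ be the law obtained by replacing the density of $\zeta_j$ with
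$$\tfrac12p(x)+\tfrac\nu4\,y^\nu(y+|x|)^{-\nu-1}.$$
Let $\mathcal Q$ consist of these laws and $P$. Comparing densities, we get for $F\ge0$
$$E[F;\,|\zeta_j|>y]\le Cy^{-\nu}E_{Q_{j,y}}F. \tag{9}$$
Under every $Q\in\mathcal Q$ the innovations are independent. Their densities satisfy $p/2\le p_i\le C$, and the functions $\log p_i$ have a common Lipschitz constant. By Jensen's inequality,
$$\sum_{i=1}^nQ(X_i\in J\mid\mathcal F_{i-1})\ge ch\sum_{i=1}^n(1+|U_i|)^{-\mu-1}\ge cnh\,T^{-\mu-1}.$$
Put $\lambda_l=c_2nh\,2^{-l(\mu+1)}$ for $l\ge0$, with $c_2$ small. By (7),
$$Q(N\le t,\ T\le b2^{l+1})\le e^{t-2\lambda_l}. \tag{10}$$
Apply (9) with $y=2^l/w_j$ and sum over $j$. Since $n^{1-\nu\beta}2^{-l\nu}\asymp\pi_n\lambda_l^\theta$, this gives
$$E[F;\ 2^l<Z\le2^{l+1},\ T\le bZ]\le C\pi_n\lambda_l^\theta\sup_{Q\in\mathcal Q}E_Q[F;\ T\le b2^{l+1}]. \tag{11}$$

**Lemma 4.2.** *Assume (X2) and $nh/\log n\to\infty$. Let $F$ be a function of the innovations with $0\le F\le C$. Suppose that for some $r>0$ and $\delta=\delta_n\le C$,*
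$$E_Q[F;\,N\ge\lambda]\le\delta(1+\lambda)^{-r}\qquad\text{for all }Q\in\mathcal Q,\ \lambda\ge0 .$$
*Then*
$$E[F;\,Z>1]\le C\big\{\delta^{1/2}\pi_n+1\{r\le\theta\}\,\delta(nh)^{-r}n^{1-\nu\beta}\log n+n^{-K}\big\}.$$
*In particular, if $J$ is fixed, then $EF\le C(n^{-r}+n^{-\kappa})$.*

*Proof.* Split according to whether $N\ge\lambda_l$. By (10) and the hypothesis, the supremum in (11) is at most
$$\delta(1+\lambda_l)^{-r}+\min(\delta,Ce^{-\lambda_l})\le\delta(1+\lambda_l)^{-r}+C\delta^{1/2}e^{-\lambda_l/2}.$$
The sequence $\lambda_l$ is geometric, so $\sum_l\lambda_l^\theta e^{-\lambda_l/2}\le C$. Likewise, $\sum_l\lambda_l^\theta(1+\lambda_l)^{-r}$ is at most $C$ if $r>\theta$, and at most $C(nh)^{\theta-r}\log n$ otherwise. Sum (11) over $l$ and use Lemma 4.1. For the last claim, (8) gives $E[F;Z\le1]\le E[F;N\ge c_1nh]+O(n^{-K})$. ∎

Finally, continue the predictors beyond time $n$. Let $\tau_1<\tau_2<\cdots$ be the times $i\ge1$ at which $X_i\in J$, and put $\tau_0=0$ and $V_l=X_{\tau_l}$. These times are finite by ergodicity, and also under $Q$ because $Q\ll P$. Given $\mathcal F_{i-1}$ and $\tau_l=i$, the point $V_l$ has density proportional to $p_i(\cdot-U_i)$ on $J$. Hence, under (X2) and every $Q\in\mathcal Q$,
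$$\text{given }\mathcal F_{\tau_{l-1}},\ V_l\text{ has a density on }J\text{ with values in }[e^{-Ch}/h,\ e^{Ch}/h]. \tag{12}$$

### 4.1 Proof of Proposition 2.1

We begin with a version for densities of the classical tail formula for moving averages (see [4]).

**Lemma 4.3.** *Let $0\in\mathcal K\subset\{0,1,2,\dots\}$, and let $f_{\mathcal K}$ be the continuous density of $W=\sum_{k\in\mathcal K}a_k\zeta_k$. Under (X2), uniformly in $\mathcal K$,*
$$x^{\mu+1}f_{\mathcal K}(-x)\to c_-\sum_{k\in\mathcal K}a_k^\mu,\qquad x\to\infty .$$
*If $\mathcal K$ is fixed and finite, then given $W=-x$, with probability $1-o(1)$ all but one of the $\zeta_k$, $k\in\mathcal K$, are at most $x^{1/2}$ in absolute value.*

*Proof.* Put $\xi_k=a_k\zeta_k$ and $W_k=W-\xi_k$, and fix $\eta\in(0,1/4)$. Split the density at $-x$ according to whether $\inf_k\xi_k\ge-\eta x$. The splitting is valid for almost every $x$, which suffices by continuity.

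Integrating over $\zeta_0$, we bound the first part by
$$\|p\|_\infty\,P\big(W_0\le-(1-\eta)x,\ \inf_{k\ne0}\xi_k\ge-\eta x\big).$$
On this event $W_0\ge\sum_{k\ne0}\xi_k1\{|\xi_k|\le\eta x\}$. The latter sum has mean $o(1)$ and variance $O(x^{2-q_0})$. By (6) with $t=x/2$ and $\ell=2\eta x$, the probability is $O(x^{-q_0/(4\eta)})$. This is $o(x^{-\mu-1})$ for small $\eta$.

In the second part, integrate over the smallest summand. This gives
$$\sum_{k\in\mathcal K}E\Big[\frac1{a_k}\,p\Big(-\frac{x+W_k}{a_k}\Big);\ -(x+W_k)<\min\big(-\eta x,\ \inf_{l\ne k}\xi_l\big)\Big].$$
After multiplication by $x^{\mu+1}$, the $k$th integrand is at most $Ca_k^\mu$. It tends to $c_-a_k^\mu$ in probability, uniformly in $\mathcal K$, because $W_k$ and $\sup_l|\xi_l|$ are uniformly tight. Dominated convergence proves the first claim.

For finite $\mathcal K$, adding the restriction $\max_{l\ne k}|\zeta_l|\le x^{1/2}$ to the $k$th term does not change its limit. This proves the second claim. ∎

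Put $M=(nh)^{1/(\mu+1)}$. Then $M\to\infty$, $hM^{-\mu-1}=1/n$ and $\pi_n=n(Mn^\beta)^{-\nu}$.

**Lemma 4.4.** *Fix $t,z>0$ and condition on $\zeta_j=zMn^\beta$, where $j=\lfloor-nt\rfloor$. Then the design points in $J$, rescaled to $[0,1]$, converge in law to a homogeneous Poisson process with intensity*
$$\omega=\omega(t,z)=c_-S\,(Az)^{-\mu-1}\int_t^{t+1}u^{\beta(\mu+1)}du .$$

*Proof.* The contribution of $\zeta_j$ to $X_i$ is $s_i=(1+o(1))AzM(t+i/n)^{-\beta}$, uniformly in $1\le i\le n$. Lemma 4.3, with the lag $i-j$ removed from $\mathcal K$, gives
$$EN=(1+o(1))\,c_-Sh\sum_{i=1}^ns_i^{-\mu-1}\to\omega. \tag{13}$$

Cut time into blocks $\{e+1,\dots,e+L\}$ of fixed length $L$, dropping an incomplete last block. In a block write
$$X_{e+k}=s_{e+k}+X^{\rm old}_{e+k}+X^{\rm new}_{e+k},\qquad X^{\rm new}_{e+k}=\sum_{l<k}a_l\zeta_{e+k-l}.$$
Call the block *good* if $\max_k|X^{\rm old}_{e+k}|\le M^{1/2}$. This event belongs to $\mathcal F_e$ and has probability $1-O(M^{-1/2})$. By Lemma 4.3, in a good block the conditional density of $X_{e+k}$ given $\mathcal F_e$ equals
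$$(1+o(1))\,c_-S_k\,s_{e+k}^{-\mu-1}\quad\text{on }J,\qquad S_k=\sum_{l<k}a_l^\mu, \tag{14}$$
uniformly over good blocks.

Two visits to $J$ in a good block have conditional probability $o(1/n)$. Indeed, a visit at time $e+k$ has conditional probability $O(1/n)$, and it forces $X^{\rm new}_{e+k}=-(1+o(1))s_{e+1}$. Given such a visit, the second claim of Lemma 4.3 applies. With probability $1-o(1)$, one innovation $\zeta_{e+k-l}$ accounts for this value, and all other innovations in the block are $o(M)$. For $k'>k$ we then have
$$X_{e+k'}=\big(1-a_{l+k'-k}/a_l+o(1)\big)s_{e+1}.$$
This lies outside $J$ because the coefficients decrease strictly.

Retain only the points from good blocks with exactly one visit. For a continuous $\varphi\ge0$ on $[0,1]$, let $\chi_e$ be the value of $\varphi$ at the rescaled retained point of the block, or 0 if there is none. Put $u_e=E[1-\exp(-\chi_e)\mid\mathcal F_e]$. By (14), $u_e\le C/n$ and
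$$\sum_eu_e\to\omega_L\int_0^1(1-\exp(-\varphi))\quad\text{in probability},\qquad \omega_L=\frac{\omega}{LS}\sum_{k=1}^LS_k .$$
Now $E\prod_e\exp(-\chi_e)/(1-u_e)=1$, while $\prod_e(1-u_e)^{-1}$ is bounded and converges in probability. Hence the Laplace functional of the retained points converges to that of a Poisson process with intensity $\omega_L$.

The expected number of retained points tends to $\omega_L$. By (13), the expected number of discarded points tends to $\omega-\omega_L$. This vanishes as $L\to\infty$. ∎

We now prove the proposition. Let $\Phi$ be a continuous symmetric function on $[0,1]^k$. Let $H$ equal $\Phi$ at the rescaled points if $N=k$, and 0 otherwise.

Fix $\eta>0$. By Lemma 4.1, (10) and (11),
$$P(N\le k,\ Z\le\eta M)\le O(n^{-K})+C\pi_n\sum_{l:\,2^l<\eta M}\lambda_l^\theta e^{k-2\lambda_l}.$$
In this sum $\lambda_l\ge c_2\eta^{-\mu-1}$. So the sum tends to 0 as $\eta\to0$, uniformly in $n$.

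The events $\mathcal A_j=\{w_j|\zeta_j|>\eta M\}$ are independent, and their probabilities sum to $O(\pi_n)$. Hence
$$E[H;Z>\eta M]=\sum_{j\le n}E[H;\mathcal A_j]+O(\pi_n^2).$$
With $j=\lfloor-nt\rfloor$,
$$\frac1{\pi_n}\sum_{j\le n}E[H;\mathcal A_j]=\iint(Mn^\beta)^{\nu+1}p(zMn^\beta)\,E[H\mid\zeta_j=zMn^\beta]\,dz\,dt,$$
where the domain is given by $j\le n$ and $|z|>\eta(1+|j|/n)^\beta$. The integrand is dominated by $C|z|^{-\nu-1}1\{|z|>c\eta(1+|t|)^\beta\}$, which is integrable since $\nu\beta>1$. Its pointwise limit is as follows.

- If $-1<t<0$, the limit is 0. Indeed, $N_{j-1}(J)$ does not depend on $\zeta_j$, and it tends to infinity in probability by (8).
- If $t,z>0$, the limit is $c_+z^{-\nu-1}e^{-\omega}(\omega^k/k!)\int\Phi$, by Lemma 4.4.
- If $t>0$ and $z<0$, the limit is 0 when $\mu>\nu$. When $\mu=\nu$, reflection gives the preceding limit at $|z|$, with $c_+$ and $c_-$ interchanged.

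Let $n\to\infty$ and then $\eta\to0$. Since $\omega(t,z)=\omega(t,1)z^{-\mu-1}$,
$$\int_0^\infty z^{-\nu-1}e^{-\omega}\omega^k\,dz=\frac{\Gamma(k+\theta)}{(\mu+1)\,\omega(t,1)^\theta}.$$
Integration over $t$ yields $EH/\pi_n\to D\,(\Gamma(k+\theta)/k!)\int\Phi$. This proves (3) and the conditional limit.

The upper bound in (4) is Lemma 4.2 with $F=(1+N)^{-r}$. The lower bound follows from $N\le n$ and from (3) with $k=0$. ∎

### 4.2 Proof of Propositions 2.3 and 2.8

Take $J=J_x$. The mean square error of $\hat m_h(x)$, given the predictors, is
$$\mathcal E(x,h)=m(x)^21\{N=0\}+N^{-1}1\{N\ge1\}+\Delta^2+G,$$
where
$$\Delta=\frac1N\sum_{l\le N}\big(m(V_l)-m(x)\big),\qquad G=\frac1{N^2}\sum_{l\ne l'\le N}\gamma(\tau_l-\tau_{l'}),$$
and $\Delta=G=0$ if $N=0$. All these terms are bounded by a constant.

**Lemma 4.5.** *Under (X2) and (E1) there is $C_2$ such that, for all $x\in I$, $h\le1$, $Q\in\mathcal Q$ and $\lambda\ge0$,*
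$$E_Q\big[(|\Delta|-C_2h^2)_+^2;\,N\ge\lambda\big]\le\frac{Ch^2}{1+\lambda},\qquad E_Q\big[|G|;\,N\ge\lambda\big]\le\frac{Ch^\alpha}{(1+\lambda)^\alpha}.$$

*Proof.* The variable $m(V_l)-m(x)$ is $O(h)$. By (12), its conditional mean is at most $C_2h^2$ in absolute value. Doob's maximal inequality for the centered sums shows that the event $\{2^u\le N<2^{u+1}\}$ contributes at most $Ch^22^{-u}$ to the first expectation.

Every time step is a visit with conditional probability at most $Ch$. By Markov's inequality, $Q(\tau_{l+k}-\tau_l\le t)\le Cht/k$. Since $\alpha<1$, it follows that $E_Q(\tau_{l+k}-\tau_l)^{-\alpha}\le C(h/k)^\alpha$. So the same event contributes at most
$$C4^{-u}\sum_{l\ne l'\le2^{u+1}}(h/|l-l'|)^\alpha\le C(h2^{-u})^\alpha$$
to the second expectation. Sum over $u\ge0$ with $2^{u+1}>\lambda$. ∎

*Proof of Proposition 2.3.* To obtain expansions that are uniform over $I$, we let $x=x_n\to x_0\in I$.

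**The event $Z\le1$.** Here only (X1) is used. By (8) we may restrict to $\Omega=\{Z\le1,\ N\ge c_1nh\}$, and $P(\Omega)\to1$.

For $t\in(0,1]$, the count $N_{\lfloor nt\rfloor}(J)$ is a martingale with variance $O(nh)$, plus $h\sum_{i\le nt}p(x_0-U_i)+o(nh)$. The ergodic theorem gives
$$N_{\lfloor nt\rfloor}(J)/(nh)\to tf(x_0)\quad\text{in probability}. \tag{15}$$
By bounded convergence, $E[N^{-1};\Omega]\sim1/(nhf(x_0))$.

Similarly, $N\Delta$ is a martingale with variance $O(nh^3)$, plus
$$\frac{h^3}{24}\sum_{i=1}^n\big\{m''(x_0)p(x_0-U_i)+2m'(x_0)p'(x_0-U_i)+o(1)\big\},$$
where the $o(1)$ is uniform. The ergodic theorem, (15) and bounded convergence give
$$E[\Delta^2;\Omega]=h^4B(x_0)^2+o\big(h^4+(nh)^{-1}\big).$$

For $i\ne i'$ we have $P(X_i\in J,\ X_{i'}\in J)\le Ch^2$. So pairs of visits at most $\eta n$ apart contribute at most $C\eta^{1-\alpha}n^{-\alpha}$ to $E[|G|;\Omega]$. The remaining part of $n^\alpha G$ is bounded by $C\eta^{-\alpha}$. By (15), the empirical law of the points $\tau_l/n$, $l\le N$, converges to the uniform law. The remaining part therefore tends in probability to
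$$c_\gamma\iint_{[0,1]^2}1\{|u-v|>\eta\}\,|u-v|^{-\alpha}\,du\,dv .$$
Letting $\eta\to0$ gives $E[G;\Omega]\sim C_1^2n^{-\alpha}$.

After integration over $x$, the event $Z\le1$ contributes $(1+o(1))\mathrm{AMISE}(h)$. Part (a) now follows from (8).

**The event $Z>1$.** Assume (X2). By (3) and (8), for fixed $k_0$,
$$E\big[m(x)^21\{N=0\}+N^{-1}1\{1\le N\le k_0\};\,Z>1\big]\sim D\pi_n\Big\{m(x_0)^2\Gamma(\theta)+\sum_{k=1}^{k_0}\frac{\Gamma(k+\theta)}{k\,k!}\Big\}.$$
For the other terms we apply Lemma 4.2 three times, using Lemma 4.5 for the last two.

- For $F=N^{-1}1\{N>k_0\}$, take $r\in(\theta,1)$ and $\delta=2k_0^{r-1}$. The contribution is at most $(Ck_0^{(r-1)/2}+o(1))\pi_n$.
- For $F=(|\Delta|-C_2h^2)_+^2$, take $r=1$ and $\delta=Ch^2$. As $P(Z>1)\to0$, we get $E[\Delta^2;Z>1]=o(\pi_n+h^4)$.
- For $F=|G|$, take $r=\alpha$ and $\delta=Ch^\alpha$. The contribution is $o(\pi_n+n^{-\alpha})$.

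Let $k_0\to\infty$. The binomial series gives
$$\sum_{k\ge1}\frac{\Gamma(k+\theta)}{k\,k!}=\Gamma(\theta)\int_0^1\frac{(1-u)^{-\theta}-1}{u}\,du=\Gamma(\theta)\{\psi(1)-\psi(1-\theta)\},$$
and (5) follows. ∎

*Proof of Proposition 2.8.* Fix $x\in I$, $Q\in\mathcal Q$ and $u\ge1$, and let $h=2^{-u/5}$. By (12), each of the first $2^u-1$ visits to $[-1,2]$ falls into $J_x$ with conditional probability at least $ch$. By (7), with $t_u=c'2^{4u/5}$,
$$Q\big(1+N'\ge2^u,\ N_n(J_x)<t_u\big)\le e^{-t_u}.$$
Put $r=\min(4/5,\alpha)$. Lemma 4.5 now gives
$$E_Q\big[\mathcal E(x,\hat h);\ 2^u\le1+N'<2^{u+1}\big]\le C\big\{e^{-t_u}+t_u^{-1}+h^4+(h/t_u)^\alpha\big\}\le C2^{-ur}.$$
The final bound also holds for $u=0$. Summing over $u$, we get $E_Q[\mathcal E(x,\hat h);N'\ge\lambda]\le C(1+\lambda)^{-r}$. Apply Lemma 4.2 with $J=[-1,2]$ and integrate over $x$. ∎

### 4.3 Proof of Propositions 2.5 and 2.6

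Take $J=I$.

**The estimators.** We remove the memory of the errors by differencing the responses at successive visits to $I$. Filtering both sides of the regression equation is a known device, see [12].

For $k\ge1$ let $d_k=\lceil2k^{1/(2s+1)}\rceil$. Let $\mathcal S_k$ be the space of functions with integral zero that are polynomials of degree less than $s$ on each of $d_k$ equal cells of $I$. Write $\nabla_lg=g(V_{2l})-g(V_{2l-1})$, and define
$$e_k=\min_{g}\frac1k\sum_{l\le k}(\nabla_lg)^2,\qquad e_k'=\max_{g}\frac1k\sum_{l\le k}g(V_{2l})^2,$$
where $g\in\mathcal S_k$ and $\|g\|=1$. Put $\sigma_k=(1+e_k')(1+1/e_k)k^{-\rho}$, with $\sigma_k=\infty$ if $e_k=0$.

If $2k\le N$ and $e_k>0$, let $\hat g_k\in\mathcal S_k$ minimize $\sum_{l\le k}(Y_{\tau_{2l}}-Y_{\tau_{2l-1}}-\nabla_lg)^2$, and put
$$\tilde m_k=\hat g_k+\frac1k\sum_{l\le k}\big(Y_{\tau_{2l}}-\hat g_k(V_{2l})\big).$$
Let $F$ be the minimum of 1 and of the $\sigma_k$ with $2k\le N$. If $F<1$, estimate $m^*$ and $m$ by $\hat g_{\hat k}$ and $\tilde m_{\hat k}$, where $\hat k$ is the least index with $\sigma_{\hat k}=F$. Otherwise estimate both by zero. Note that $F$ and $\hat k$ depend on the predictors only.

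**Upper bounds.** Condition on the predictors. The time intervals $[\tau_{2l-1},\tau_{2l}]$ are disjoint, so for every $t$,
$$\sum_l|\gamma(\tau_{2l}-t)-\gamma(\tau_{2l-1}-t)|\le\sum_{i\in\mathbb Z}|\gamma(i+1)-\gamma(i)|<\infty .$$
The covariance matrix of the differences $\varepsilon_{\tau_{2l}}-\varepsilon_{\tau_{2l-1}}$ therefore has bounded absolute row sums, and hence bounded norm.

Choose $g\in\mathcal S_k$ with $\sup_I|m^*-g|\le Cd_k^{-s}$. The least squares formula gives
$$E[\|\hat g_k-g\|^2\mid X]\le C(d_k^{-2s}+d_k/k)/e_k\le Ck^{-\rho}/e_k .$$
The average of $\hat g_k-g$ over the points $V_{2l}$ is at most $(e_k')^{1/2}\|\hat g_k-g\|$ in absolute value. The average of the $\varepsilon_{\tau_{2l}}$ has variance at most $Ck^{-\alpha}$, or $1/k$ for independent errors. Since $\hat k^{-\rho}\le F$, the conditional risks are at most
$$CF\quad\text{for }m^*,\qquad\qquad C(F+F^{\alpha/\rho})\quad\text{for }m. \tag{16}$$

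Now fix $Q\in\mathcal Q$. For $g\in\mathcal S_k$ we have $\iint(g(u)-g(v))^2du\,dv=2\|g\|^2$. By (12), the conditional means of $(\nabla_lg)^2$ and $g(V_{2l})^2$ given $\mathcal F_{\tau_{2l-2}}$ lie between $c\|g\|^2$ and $C\|g\|^2$. Also $\sup_Ig^2\le Cd_k\|g\|^2$. So the matrices of these quadratic forms, and their conditional second moments, have norm at most $Cd_k$.

We use the matrix Freedman inequality [15]. Consider a martingale of symmetric $d\times d$ matrices that starts at zero, has increments of norm at most $\ell$, and has predictable quadratic variation of norm at most $v$. Its norm exceeds $t$ with probability at most $2d\exp\{-t^2/(2v+2\ell t/3)\}$. With $t=ck$ we obtain
$$Q(e_k<c\ \text{ or }\ e_k'>C)\le Cd_k\exp(-ck/d_k).$$
Take $k=\lfloor\lambda/2\rfloor$ when $\lambda\ge2$. For every $a>0$ it follows that
$$E_Q[F^a;\,N\ge\lambda]\le C(1+\lambda)^{-a\rho},\qquad\lambda\ge0. \tag{17}$$
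By Lemma 4.2, $EF^a\le C(n^{-a\rho}+n^{-\kappa})$. Together with (16), this proves the upper bounds.

**Lower bounds.** Let $g_0\in\mathcal H$ be smooth, nonzero and supported in $I$, with integral zero. On $\{N=0\}$ the data are the same for $m=g_0$ and $m=-g_0$. Hence $R_n$ and $R_n^*$ are at least $\|g_0\|^2P(N=0)\ge cn^{-\kappa}$.

Let $\Sigma$ be the covariance matrix of the errors. Under (E2) its eigenvalues are bounded below. For functions $m_1,m_2$ supported in $I$, the Kullback–Leibler divergence is therefore at most $Cn\|m_1-m_2\|^2$. Assouad's lemma [16, Chapter 2], applied to $d_n$ disjoint smooth bumps with height $cd_n^{-s}$ and integral zero, gives $R_n,R_n^*\ge cn^{-\rho}$.

Finally, the Cauchy–Schwarz inequality in the frequency domain gives, for $v\in\mathbb R^n$,
$$(\mathbf 1^\top v)^2\le C\,v^\top\Sigma v\int_{-\pi}^\pi\min(n^2,u^{-2})\,|u|^{1-\alpha}du\le Cn^\alpha\,v^\top\Sigma v .$$
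Thus $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le Cn^\alpha$, and the constant functions $0$ and $cn^{-\alpha/2}$ have bounded divergence. The two-point bound gives $R_n\ge cn^{-\alpha}$. Proposition 2.5 is proved. ∎

For Remark 2.7, note that the estimation error is conditionally Gaussian. Its conditional moment of order $2a$ is therefore at most $CF^a$. The lower bound follows from Jensen's inequality and the pair $\pm g_0$.

*Proof of Proposition 2.6.* With independent errors, the responses outside $I$ may be discarded. Indeed, an estimator that ignores them has a risk depending only on $m|_I$, and they are independent noise when $m=0$ off $I$.

The Hölder ball is convex and compact in the supremum norm, and estimators may be projected onto it. The loss is continuous, and the law of the data is continuous in total variation. By the minimax theorem [11, Chapter 2], the minimax risk equals the largest Bayes risk:
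$$R_n=\sup_\Pi E\,\mathcal R_N(\Pi;V_1,\dots,V_N).$$
Here $\mathcal R_k(\Pi;v)$ is the Bayes risk at the fixed design $v\in I^k$.

For fixed $k$, these functions of $v$ are symmetric, bounded and equicontinuous over $\Pi$. This is because moving the design points by at most $\eta$ changes the law of the responses by $O(\eta^{\min(s,1)})$ in total variation. By Proposition 2.1 and the Arzelà–Ascoli theorem, uniformly in $\Pi$,
$$n^\kappa E[\mathcal R_N(\Pi;V_1,\dots,V_N);\,N=k]\to D\,\frac{\Gamma(k+\theta)}{k!}\,\mathcal R_k(\Pi). \tag{18}$$

By (16), $\mathcal R_N(\Pi;V_1,\dots,V_N)\le CF$. Since $\theta<\kappa<\rho$, we can choose $r\in(\theta,\rho)$. By (17), Lemma 4.2 applies to $F1\{N>k_0\}$ with $\delta=Ck_0^{r-\rho}$. Moreover, $E[F;Z\le1]=O(n^{-\rho})$ by (8) and (17). Hence
$$\limsup_{n\to\infty}\,n^\kappa E[F;\,N>k_0]\le Ck_0^{(r-\rho)/2}.$$
By (18) and Fatou's lemma, the same bound controls the tail of the limiting series, uniformly in $\Pi$. Letting $k_0\to\infty$ gives the stated limit and its finiteness. The term $k=0$ shows that it is positive. ∎
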